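\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{Game Representations and the Shapley Value:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dubey showed that if the feasible coalitions have ``full span'', then every
game on them is generated by costly facilities, each used by a feasible
coalition, in an essentially unique way. When all coalitions are feasible,
dividing the cost of each facility equally among its users yields the Shapley
value. We give a shorter proof of this theorem, directly from the definitions.
It needs neither the axioms of the value nor an inversion formula. The
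accompanying fact that ``hierarchies'' have full span comes down to one
subtraction.

We also give a five-player domain without full span on which the equal
division is nevertheless the same for all representations of a game.

\medskip
\noindent\textbf{JEL Classification:} C71, D63
\end{abstract}

\section{Introduction}

Let $v$ be a cooperative game, defined on a collection $\mathcal{C}$ of
feasible coalitions. Suppose that each player must use certain facilities,
that each facility has a fixed cost (of either sign), and that the users of
each facility form a feasible coalition. These data ``represent'' $v$ if the
worth of every feasible coalition is the total cost of the facilities that its
members use. Dividing each cost equally among the users concerned gives the
``equitable solution''. Our subject is the following result of Dubey
\cite[Theorem 10]{Dubey}, stated precisely in Theorem \ref{main}.

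\bigskip
\noindent\textbf{MAIN RESULT (Dubey): If $\mathcal{C}$ has full span, each
game on $\mathcal{C}$ has one smallest representation, from which all the
others arise by adding free facilities and splitting facilities. They all have
the same equitable solution, which is the Shapley value when every coalition
is feasible.}
\bigskip

We prove this in full, together with the set-theoretic criteria for full span
\cite[Theorem 9]{Dubey}, which are needed to apply it to ordinary games. Three
observations suffice.

(i) \emph{Add up the costs of facilities that have the same users.} The
resulting ``ledger'' represents $v$ if and only if it solves one square linear
system. Existence, uniqueness and invariance are all read off from this
equivalence.

(ii) \emph{Let the players arrive in turn, and bill each facility to its first
user.} Each player then pays his marginal contribution. So his average bill,
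over all orders, is both his Shapley value and his equitable share.

(iii) \emph{In a linear dependence, look at the last non-zero coefficient.} In
a hierarchy, that coefficient is the difference of two sums which both vanish.

The original proof is already elementary, and the devices in (i) and (ii) are
familiar from other settings. What we offer is a more economical argument.
Comment 1 in Section \ref{comments} lists what it dispenses with, and Section
\ref{literature} says what it borrows. No outside result is used beyond the
basic facts about bases of a vector space.

Sections \ref{games}--\ref{extension} recall the model of \cite{Dubey} and
state the theorems. Section \ref{example} shows that invariance of the
equitable solution does not by itself force full span. Comments and related
work follow, and the proofs are collected in Section \ref{proofs}. Definitions
and results are numbered in a single sequence.

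\section{Games\label{games}}

Fix a finite non-empty set $N$ of \emph{players}. Write $\mathcal{N}$ for the
family of its non-empty subsets, and let $\mathcal{C}\subseteq\mathcal{N}$ be
a family of \emph{feasible coalitions} whose union is $N$. A \emph{game} is an
element $v$ of $\mathbb{R}^{\mathcal{C}}$. We put $v(\emptyset)=0$. Two sets
\emph{meet} if they intersect, and \emph{miss} each other otherwise.

\section{Assignments}

An \emph{assignment} $(\psi,\gamma)$ consists of a finite set $K$ of
\emph{facilities}, a subset $\psi(n)\subseteq K$ for each player $n$, and a
\emph{cost} $\gamma(k)\in\mathbb{R}$ for each $k\in K$. The \emph{user-set}
$U(k)=\{n\in N:k\in\psi(n)\}$ of each facility must be non-empty. If every
user-set lies in $\mathcal{C}$, we speak of a $\mathcal{C}$\emph{-assignment}.
Assignments that differ only in the names of their facilities are
identified.\footnote{We allow $\psi(n)$ and $K$ to be empty. In particular,
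the smallest representation of the zero game has no facilities.}

\begin{definition}
The \emph{equitable solution} $\tau\in\mathbb{R}^{N}$ of $(\psi,\gamma)$ is
\begin{equation}
\tau_{n}=\sum_{k\in\psi(n)}\frac{\gamma(k)}{|U(k)|}.\label{tau}
\end{equation}
\end{definition}

\section{Game Representations}

\begin{definition}
A \emph{representation} of $v\in\mathbb{R}^{\mathcal{C}}$ is a
$\mathcal{C}$-assignment such that, with $\psi(T)=\bigcup_{n\in T}\psi(n)$,
\begin{equation}
v(T)=\sum_{k\in\psi(T)}\gamma(k)\quad\text{for every }T\in\mathcal{C}.
\label{rep}
\end{equation}
\end{definition}

\begin{definition}
A \emph{trivial expansion} of an assignment is the result of two successive
operations. First, add finitely many facilities (possibly none) of cost $0$,
with user-sets in $\mathcal{C}$. Second, \emph{split} each facility into one or
more facilities having the same user-set as it, and costs that sum to its cost.
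\end{definition}

\section{The Shapley Value}

When $\mathcal{C}=\mathcal{N}$, the \emph{Shapley value} \cite{Shapley} of $v$
is defined by
\begin{equation}
\varphi_{n}(v)=\sum_{P\subseteq N\setminus\{n\}}
\frac{|P|!\,(|N|-1-|P|)!}{|N|!}\,\bigl[v(P\cup\{n\})-v(P)\bigr].
\label{shapley}
\end{equation}
This formula is all that we shall need to know about it.

\section{Conditions on Coalitions}

\begin{definition}
(\textbf{Full Span}) For $S,T\in\mathcal{C}$, let $w_{S}(T)$ be $1$ if $S$
meets $T$, and $0$ if not. The family $\mathcal{C}$ has \emph{full span} when
the games $w_{S}$, $S\in\mathcal{C}$, are a basis of
$\mathbb{R}^{\mathcal{C}}$.
\end{definition}

\begin{definition}
(\textbf{Hierarchy}) $\mathcal{C}$ is \emph{hierarchical} if it has an
enumeration $S_{1},\ldots,S_{l}$ in which $S_{1}$ meets every $S_{j}$ and, for
each $m\geq2$, some $T\in\mathcal{C}$ meets all of $S_{1},\ldots,S_{m-1}$ but
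misses $S_{m}$.
\end{definition}

\begin{definition}
(\textbf{Semi-Algebra}) $\mathcal{C}$ is a \emph{semi-algebra} if it contains
$N$ and the complement of each of its other members.
\end{definition}

\begin{theorem}
\label{span}Every semi-algebra is hierarchical, and every hierarchical family
has full span. In particular, $\mathcal{N}$ has full span.
\end{theorem}

\begin{proof}
See Section \ref{proofs}.
\end{proof}

\section{Extensions of the Shapley Value\label{extension}}

\begin{theorem}
\label{main}Let $v$ be a game on a family $\mathcal{C}$ with full span.

(a) The game $v$ has representations, and exactly one of them has the least
number of facilities.

(b) Every representation of $v$ is a trivial expansion of that one.

(c) All representations of $v$ have the same equitable solution.

(d) If $\mathcal{C}=\mathcal{N}$, this solution is $\varphi(v)$.
\end{theorem}

\begin{proof}
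See Section \ref{proofs}.
\end{proof}

\section{Invariance without Full Span: an Example\label{example}}

Theorem 16(ii) of \cite{Dubey} asserts that full span is necessary for
conclusion (c) alone, on the representable games. The following example shows
that this is not so. The main theorem is unaffected, and so is the necessity of
full span for \emph{every} game to be representable
\cite[Theorem 16(i)]{Dubey}.

\begin{claim}
\label{counter}Let $N=\{0,1,2,3,4\}$, and let $\mathcal{C}$ consist of the five
singletons and the four triples $\{0,i,j\}$ with $i\in\{1,2\}$ and
$j\in\{3,4\}$. Then $\mathcal{C}$ does not have full span, yet any two
representations of the same game have the same equitable solution.
\end{claim}

\begin{proof}
See Section \ref{proofs}.
\end{proof}

\section{Comments\label{comments}}

(1) \textbf{(What is Saved)} The proof in \cite{Dubey} passes between
assignments and linear expansions twice: once to verify a constructed
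representation, and once to decompose an arbitrary one into local games. Here
a single equivalence does both jobs. It then identifies the value through
additivity, symmetry, efficiency and the dummy property, which are quoted from
Shapley. Here we average one identity. Finally, it obtains full span for
hierarchies by a downward induction that expresses every unit vector through
the $w_{S}$. Here we evaluate a dependence at two coalitions. Both proofs use
the uniqueness of the expansion of $v$ in the $w_{S}$, which is just the
hypothesis of the theorem.

(2) \textbf{(Semi-Algebras Need No Linear Algebra)} Let $\mathcal{C}$ be a
semi-algebra. Subtracting the coordinate $N\setminus S$ of equation
(\ref{ledger}) below from its coordinate $N$ gives
\[
\sum_{R\in\mathcal{C},\,R\subseteq S}c(R)=v(N)-v(N\setminus S)
\qquad(S\in\mathcal{C}).
\]
Conversely, these equations for $S=N$ and $S=N\setminus T$ give back the
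coordinate $T$. They determine $c$ uniquely, from the smallest coalitions
upward. Thus for semi-algebras, ordinary games included, this recursion can
replace both Theorem \ref{span} and the appeal to a basis.

\section{Related Literature\label{literature}}

The model and Theorems \ref{span} and \ref{main} are due to Dubey
\cite{Dubey}, whose proof is the only one of the full result known to us. The
case $\mathcal{C}=\mathcal{N}$ appears in his working paper \cite{Dubey2018}.
Our smallest representation is the one built in \cite{Dubey}, and the ordering
of a semi-algebra by size is also taken from there.

For $\mathcal{C}=\mathcal{N}$ and non-negative costs, representable games are
the ``coverage functions'' of computer science. Chakrabarty and Huang
\cite{CH} characterize them by an explicit alternating-sum inversion formula,
and in doing so merge elements with the same incidence, as our ledger does. The
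$w_{S}$ are then the duals of the unanimity games, used for cost allocation by
Kalai and Samet \cite{KS}. The recursion in Comment 2 is that of Harsanyi's
dividends \cite{Harsanyi}, applied to the dual game.

That equal division among users gives the Shapley value is known from the
airport game of Littlechild and Owen \cite{LO} and the museum pass game of
Ginsburgh and Zang \cite{GZ}. Random orders of arrival go back to Shapley
\cite{Shapley}, and the first-user computation is standard for coverage games;
see, e.g., Michalak et al.\ \cite{Michalak}. We claim no novelty for it.

\section{Proofs\label{proofs}}

\subsection*{Proof of Theorem \ref{main}}

\begin{proof}
The \emph{ledger} of a $\mathcal{C}$-assignment is the vector
$c\in\mathbb{R}^{\mathcal{C}}$ in which $c(S)$ is the total cost of the
facilities with user-set $S$. A facility lies in $\psi(T)$ exactly when its
user-set meets $T$. So, on grouping facilities by user-set, (\ref{rep}) and
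(\ref{tau}) become
\begin{equation}
v=\sum_{S\in\mathcal{C}}c(S)\,w_{S},\qquad\qquad
\tau_{n}=\sum_{S\in\mathcal{C},\,S\ni n}\frac{c(S)}{|S|}.\label{ledger}
\end{equation}
By full span, the first equation has exactly one solution $c$. Hence \emph{the
representations of $v$ are precisely the $\mathcal{C}$-assignments with this
ledger}, and the second equation gives (c).

An assignment with ledger $c$ needs a facility for each $S$ with $c(S)\neq0$.
Taking just one for each such $S$, necessarily of cost $c(S)$, and no others,
gives the unique smallest representation. To reach any other representation
from it, add a facility of cost $0$ for each further user-set that occurs
there, and split. This proves (a) and (b).

For (d), let the players arrive in some order, and let $P$ be the set of those
who precede $n$. A set $S$ meets $P\cup\{n\}$ but misses $P$ exactly when $n$
is its first member to arrive. So (\ref{ledger}), with $v(\emptyset)=0$, gives
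\[
v(P\cup\{n\})-v(P)=\sum_{S:\ n\text{ is first in }S}c(S).
\]
Average over all $|N|!$ orders. A given $P$ occurs in $|P|!\,(|N|-1-|P|)!$ of
them, so the left side averages to $\varphi_{n}(v)$. Each member of $S$ is
first in $S$ equally often, namely in a fraction $1/|S|$ of the orders, so the
right side averages to $\tau_{n}$.
\end{proof}

\subsection*{Proof of Theorem \ref{span}}

\begin{proof}
List a semi-algebra by non-increasing size, so that $S_{1}=N$ meets every
member. For $m\geq2$, no earlier set is contained in $S_{m}$. Thus
$T=N\setminus S_{m}\in\mathcal{C}$ meets them all and misses $S_{m}$, and the
list is a hierarchy.

Given a hierarchy, suppose $c_{1}w_{S_{1}}+\cdots+c_{m}w_{S_{m}}=0$ with
$c_{m}\neq0$. Evaluating at $S_{1}$ gives $c_{1}+\cdots+c_{m}=0$, so $m\geq2$.
Evaluating at a $T\in\mathcal{C}$ that meets $S_{1},\ldots,S_{m-1}$ but misses
$S_{m}$ gives $c_{1}+\cdots+c_{m-1}=0$. Subtracting, $c_{m}=0$, a
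contradiction. So the $|\mathcal{C}|$ games $w_{S}$ are independent, and form a
basis. Lastly, $\mathcal{N}$ is a semi-algebra.
\end{proof}

\subsection*{Proof of Claim \ref{counter}}

\begin{proof}
Full span fails because
\[
w_{\{0,1,3\}}+w_{\{0,2,4\}}=w_{\{0,1,4\}}+w_{\{0,2,3\}}.
\]
Indeed, both sides equal $2$ on the coalitions containing $0$, and $1$ on the
four remaining singletons.

The equations (\ref{ledger}) were derived without full span. Let $d$ be the
difference of the ledgers of two representations of one game, so that
$\sum_{S}d(S)w_{S}=0$. Put $y_{n}=d(\{n\})$, and let $X$ be the sum of $d$ over
the four triples. Evaluating at $\{0\}$ and at $\{0,i,j\}$ gives
\[
y_{0}+X=0,\qquad y_{0}+X+y_{i}+y_{j}=0.
\]
Hence $y_{1}=y_{2}=t$ and $y_{3}=y_{4}=-t$ for some $t$. Each triple contains
exactly one of the players $1,2$, so adding the equations at $\{1\}$ and
$\{2\}$ gives $X+2t=0$. Likewise $\{3\}$ and $\{4\}$ give $X-2t=0$. Therefore
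$X=t=0$, and every $y_{n}$ vanishes.

Thus $d$ is supported on triples. By (\ref{ledger}), the two equitable shares
of player $n$ differ by $\frac{1}{3}\sum_{S\ni n}d(S)$. This is $0$, by the
equation at $\{n\}$.
\end{proof}

\end{document}
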